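# A Short Proof of the Equivalence between KKT Metric Subregularity and Primal–Dual Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li proved three equivalences between metric subregularity of the reduced KKT mapping of a convex composite problem and the primal and dual local error bounds. We give a shorter proof of all three under the same hypotheses. For suitable norms, the primal and dual residuals are exactly the distances from the origin to the two mappings obtained from the KKT mapping by eliminating one variable. Each error bound is therefore metric subregularity of one of these mappings, and a single elimination lemma gives every implication. The argument also covers Hölder error bounds.

**Keywords:** convex composite optimization, error bounds, KKT systems, metric subregularity

## 1 Introduction

This paper concerns the composite problem

$$
\min_{v\in\mathbb R^n}\ F(v):=f_1(v)+f_2(Av+b) \tag{P}
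$$

and its Fenchel dual

$$
\min_{x\in\mathbb R^m}\ d(x):=f_2^*(x)+f_1^*(-A^\top x)-\langle b,x\rangle . \tag{D}
$$

The data are a matrix $A\in\mathbb R^{m\times n}$, a vector $b\in\mathbb R^m$, a differentiable convex function $f_1:\mathbb R^n\to\mathbb R$, and a proper closed convex function $f_2$ on $\mathbb R^m$.

An error bound can be posed for (P), for (D), or for the KKT system that couples them. Li and Li [1] showed that the KKT error bound is equivalent to:

- the primal bound, if $A$ has full row rank and $\nabla f_1$ is locally Lipschitz;
- the dual bound, if $f_1$ is strongly convex;
- the two bounds together, if $A$ has full row rank and $f_1$ is strongly convex.

Our aim is a simpler proof of this result, which is stated below as Theorem 3.3.

### 1.1 Related work

Luo and Tseng [2] made residual error bounds a standard tool for proving linear convergence, and Zhou and So [3] gave a general method for verifying them in structured convex problems. Drusvyatskiy and Lewis [4] related the proximal-gradient error bound to quadratic growth and to subregularity of the subdifferential. Wang et al. [5] related it to calmness of perturbed stationary-point mappings. For conic programs, Ding, Lu, and Yang [6] characterized subregularity of the saddle-point mapping by growth conditions.

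A second line of work asks how subregularity behaves when a system is reformulated. Adam, Henrion, and Outrata [7] compared calmness of generalized equations written with and without multipliers. Benko and Mehlitz [8] studied general mappings defined as unions over an implicit variable. Gfrerer and Ye [9, Proposition 3] showed that subregularity is unchanged by passing to a graph formulation. Lemma 3.1 below is an elementary statement of this type, and we claim no novelty for its principle.

The closest work is [1], which contains the only earlier proof of Theorem 3.3 that we know. That proof first identifies the KKT set with the product of the primal and dual solution sets. It then treats four implications separately, each with its own residual comparison. The two forward implications use continuous selections. The two converses use uniqueness of the dual or primal solution, together with estimates of one solution distance by the other.

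### 1.2 Main contributions and outline

The new step is a pair of exact formulas for the residuals (Proposition 3.2). Both come from one observation: eliminating a variable from the KKT mapping leaves the residuals of all linearly tilted problems, and these depend Lipschitz continuously on the tilt.

Being equalities, the formulas serve both directions of each equivalence. It remains only to solve the stationarity equation for the eliminated variable and apply Lemma 3.1. The proof does not use strong duality, the product structure of the KKT set, uniqueness of solutions, or continuity of the proximal residual. It invokes no result of [1].

Section 2 collects definitions and textbook facts. Section 3 contains the proof. Section 4 treats Hölder bounds and tests the hypotheses on examples, and Section 5 concludes.

### 1.3 Notation

All spaces are finite-dimensional. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbb B(u,\epsilon)$ for a closed ball. Distances are Euclidean unless they carry a subscript, and the distance to the empty set is $+\infty$. For a set-valued mapping $\Phi$, we put $\operatorname{gph}\Phi:=\{(u,\omega):\omega\in\Phi(u)\}$ and $\Phi^{-1}(0):=\{u:0\in\Phi(u)\}$. Finally, $G(v):=f_2(Av+b)$.

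## 2 Preliminaries and problem setting

This section recalls the convex calculus that we need and defines the three properties to be compared.

### 2.1 Convex calculus and the reduced KKT mapping

We use the following standard facts, in which $g$ is any proper closed convex function.

**(C1)** We have $s\in\partial g(u)$ if and only if $u\in\partial g^*(s)$ [10, Theorem 23.5].

**(C2)** We have $u=\operatorname{prox}_g(s)$ if and only if $s-u\in\partial g(u)$. The mapping $\operatorname{prox}_g$ is nonexpansive [11, Propositions 16.44 and 12.28].

**(C3)** If $k$ is finite, convex, and differentiable, then $\partial(g+k)=\partial g+\nabla k$. If $A$ has full row rank, then $\partial G(v)=A^\top\partial f_2(Av+b)$ [10, Theorems 23.8, 23.9, and 25.1].

**(C4)** The gradient $\nabla f_1$ is continuous [10, Corollary 25.5.1]. If $f_1$ is $\sigma$-strongly convex, then $f_1^*$ is finite and differentiable, and $\nabla f_1^*=(\nabla f_1)^{-1}$ is $1/\sigma$-Lipschitz [12, Proposition 12.60].

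The reduced KKT mapping $\mathcal M:\mathbb R^n\times\mathbb R^m\rightrightarrows\mathbb R^n\times\mathbb R^m$ of [1] is given by

$$
(p,q)\in\mathcal M(v,x)
\iff
p=\nabla f_1(v)+A^\top x\quad\text{and}\quad Av+b-q\in\partial f_2^*(x). \tag{1}
$$

We call the first condition on the right the *stationarity equation*. Throughout, $(\bar v,\bar x)$ is a fixed point of $\mathcal S:=\mathcal M^{-1}(0)$. By (C1), $G(\bar v)$ and $d(\bar x)$ are finite, so $G$, $F$, and $d$ are proper, closed, and convex.

### 2.2 Residual mappings and error bounds

Let $\mathcal V:=\arg\min F$ and $\Lambda:=\arg\min d$. The primal and dual residuals are

$$
r_P(v):=\operatorname{prox}_G\bigl(v-\nabla f_1(v)\bigr)-v,
\qquad
r_D(x):=\operatorname{dist}\bigl(0,\partial d(x)\bigr).
$$

By (C2) and (C3), $r_P(v)=0$ means $0\in\partial F(v)$, that is, $v\in\mathcal V$.

**Definition 2.1.** A mapping $\Phi$ with $0\in\Phi(\bar u)$ is *metrically subregular at $\bar u$* (for $0$) if there is $\kappa>0$ such that

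$$
\operatorname{dist}\bigl(u,\Phi^{-1}(0)\bigr)\le\kappa\operatorname{dist}\bigl(0,\Phi(u)\bigr)
\quad\text{for all $u$ near $\bar u$}.
$$

We consider three properties.

- **(MSR)** $\mathcal M$ is metrically subregular at $(\bar v,\bar x)$.
- **(PEB)** There is $\kappa>0$ with $\operatorname{dist}(v,\mathcal V)\le\kappa\|r_P(v)\|$ for all $v$ near $\bar v$.
- **(DEB)** There is $\kappa>0$ with $\operatorname{dist}(x,\Lambda)\le\kappa\,r_D(x)$ for all $x$ near $\bar x$.

All norms on a finite-dimensional space are equivalent, so metric subregularity does not depend on the norm chosen on the range of $\Phi$. We also use its familiar reformulation as calmness of $\Phi^{-1}$.

**Lemma 2.2.** *A mapping $\Phi$ with $0\in\Phi(\bar u)$ is metrically subregular at $\bar u$ if and only if there is $\kappa>0$ such that*

$$
\operatorname{dist}\bigl(u,\Phi^{-1}(0)\bigr)\le\kappa\|\omega\|
\quad\text{for all }(u,\omega)\in\operatorname{gph}\Phi\text{ near }(\bar u,0). \tag{2}
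$$

*Proof.* See Appendix A. ∎

## 3 KKT metric subregularity and primal–dual local error bounds

We first show when a variable can be eliminated without affecting metric subregularity. We then carry out the elimination for $\mathcal M$ and deduce the equivalences.

### 3.1 Elimination of a variable

**Lemma 3.1.** *Let $\Phi:Y\times Z\rightrightarrows W$ satisfy $0\in\Phi(\bar y,\bar z)$, and put $\Psi(y):=\bigcup_{z\in Z}\Phi(y,z)$. Suppose that a function $h:Y\times W\to Z$ satisfies*

$$
\omega\in\Phi(y,z)\ \Longrightarrow\ z=h(y,\omega).
$$

*(i) If $h$ is continuous at $(\bar y,0)$ and $\Phi$ is metrically subregular at $(\bar y,\bar z)$, then $\Psi$ is metrically subregular at $\bar y$.*

*(ii) If $h$ is Lipschitz near $(\bar y,0)$ and $\Psi$ is metrically subregular at $\bar y$, then $\Phi$ is metrically subregular at $(\bar y,\bar z)$.*

*Proof.* Put $C:=\Psi^{-1}(0)$. Then $\Phi^{-1}(0)=\{(y',h(y',0)):y'\in C\}$, and $\bar z=h(\bar y,0)$. We verify (2) in each case.

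(i) Let $(y,\omega)\in\operatorname{gph}\Psi$ be near $(\bar y,0)$. The point $z:=h(y,\omega)$ is near $\bar z$ and satisfies $\omega\in\Phi(y,z)$. Hence

$$
\operatorname{dist}(y,C)\le\operatorname{dist}\bigl((y,z),\Phi^{-1}(0)\bigr)\le\kappa\|\omega\|.
$$

(ii) Choose $\epsilon>0$ so that $h$ is $L$-Lipschitz on $\mathbb B(\bar y,2\epsilon)\times\mathbb B(0,\epsilon)$ and (2) holds for $\Psi$ on this set. Let $\omega\in\Phi(y,z)$ with $\|y-\bar y\|\le\epsilon$ and $\|\omega\|\le\epsilon$. Every $y'\in C\cap\mathbb B(y,\epsilon)$ satisfies

$$
\begin{aligned}
\operatorname{dist}\bigl((y,z),\Phi^{-1}(0)\bigr)
&\le\|y-y'\|+\|h(y,\omega)-h(y',0)\|\\
&\le(1+L)\|y-y'\|+L\|\omega\|.
\end{aligned}
$$

Since $\bar y$ is one such point, the infimum of $\|y-y'\|$ over these points equals $\operatorname{dist}(y,C)$, which is at most $\kappa\|\omega\|$. Thus (2) holds for $\Phi$ with constant $(1+L)\kappa+L$. ∎

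### 3.2 Exact formulas for the residuals

Eliminating $x$ or $v$ from $\mathcal M$ gives

$$
\mathcal M_P(v):=\bigcup_{x\in\mathbb R^m}\mathcal M(v,x),
\qquad
\mathcal M_D(x):=\bigcup_{v\in\mathbb R^n}\mathcal M(v,x).
$$

We measure their values in two norms on $\mathbb R^n\times\mathbb R^m$. If $A$ has full row rank, the linear map $(a,t)\mapsto(a+t,Aa)$ sends $\mathbb R^n\times\mathbb R^n$ onto this space. It therefore defines the quotient norm

$$
\|(p,q)\|_P:=\inf\bigl\{\|a\|+\|t\|:(p,q)=(a+t,Aa)\bigr\}.
$$

If $f_1$ is $\sigma$-strongly convex, we fix a positive number $\lambda\ge\|A\|/\sigma$ and put

$$
\|(p,q)\|_D:=\lambda\|p\|+\|q\|.
$$

The corresponding distances are denoted by $\operatorname{dist}_P$ and $\operatorname{dist}_D$.

**Proposition 3.2.**

*(i) If $A$ has full row rank, then $\mathcal M_P^{-1}(0)=\mathcal V$ and*

$$
\operatorname{dist}_P\bigl(0,\mathcal M_P(v)\bigr)=\|r_P(v)\|\qquad\text{for all }v\in\mathbb R^n.
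$$

*(ii) If $f_1$ is $\sigma$-strongly convex, then $\mathcal M_D^{-1}(0)=\Lambda$ and*

$$
\operatorname{dist}_D\bigl(0,\mathcal M_D(x)\bigr)=r_D(x)\qquad\text{for all }x\in\mathbb R^m.
$$

*Proof.* A superscript $t\in\mathbb R^n$ indicates that $f_1$ has been replaced by the tilted function $f_1-\langle t,\cdot\rangle$. Thus

$$
\begin{aligned}
r_P^t(v)&=\operatorname{prox}_G\bigl(v-\nabla f_1(v)+t\bigr)-v,\\
d^t(x)&=f_2^*(x)+f_1^*(t-A^\top x)-\langle b,x\rangle .
\end{aligned}
$$

(i) Using (1) with (C1), then (C3), then (C2), we obtain

$$
\begin{aligned}
(a+t,Aa)\in\mathcal M_P(v)
&\iff a+t-\nabla f_1(v)\in A^\top\partial f_2\bigl(A(v-a)+b\bigr)\\
&\iff a+t-\nabla f_1(v)\in\partial G(v-a)\\
&\iff -a=r_P^t(v).
\end{aligned}
$$

Taking $a=t=0$ gives $\mathcal M_P^{-1}(0)=\mathcal V$. Moreover,

$$
\operatorname{dist}_P\bigl(0,\mathcal M_P(v)\bigr)=\inf_t\bigl\{\|r_P^t(v)\|+\|t\|\bigr\}.
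$$

By (C2), $\|r_P^t(v)-r_P(v)\|\le\|t\|$. Hence the infimum is attained at $t=0$.

(ii) By (C4), the equation $t=\nabla f_1(v)+A^\top x$ is equivalent to $v=\nabla f_1^*(t-A^\top x)$. Using (1) and (C3), we obtain

$$
\begin{aligned}
(t,q)\in\mathcal M_D(x)
&\iff -q\in\partial f_2^*(x)-A\nabla f_1^*(t-A^\top x)-b\\
&\iff -q\in\partial d^t(x).
\end{aligned}
$$

Taking $(t,q)=0$ gives $\mathcal M_D^{-1}(0)=\Lambda$. Moreover,

$$
\operatorname{dist}_D\bigl(0,\mathcal M_D(x)\bigr)=\inf_t\bigl\{\operatorname{dist}\bigl(0,\partial d^t(x)\bigr)+\lambda\|t\|\bigr\}.
$$

By (C4), $\partial d^t(x)$ is a translate of $\partial d(x)$ by a vector of length at most $\lambda\|t\|$. Hence the infimum is again attained at $t=0$. If $\partial d(x)$ is empty, both sides of the formula are $+\infty$. ∎

### 3.3 Equivalence results

The following theorem consists of Corollaries 3.5 and 3.18–3.20 of [1].

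**Theorem 3.3 (Li and Li).** *Let $(\bar v,\bar x)\in\mathcal S$.*

*(i) If $A$ has full row rank, then (MSR) implies (PEB). If in addition $\nabla f_1$ is Lipschitz near $\bar v$, then (MSR) and (PEB) are equivalent.*

*(ii) If $f_1$ is strongly convex, then (MSR) and (DEB) are equivalent.*

*(iii) If $A$ has full row rank and $f_1$ is strongly convex, then (MSR) holds if and only if (PEB) and (DEB) both hold.*

*Proof.* (i) By Proposition 3.2(i), (PEB) is metric subregularity of $\mathcal M_P$ at $\bar v$. If $(p,q)\in\mathcal M(v,x)$, the stationarity equation gives

$$
x=(AA^\top)^{-1}A\bigl(p-\nabla f_1(v)\bigr).
$$

The right side is continuous in $(v,p,q)$ by (C4). It is Lipschitz near $(\bar v,0,0)$ if $\nabla f_1$ is Lipschitz near $\bar v$. Apply Lemma 3.1 with $(y,z)=(v,x)$.

(ii) By Proposition 3.2(ii), (DEB) is metric subregularity of $\mathcal M_D$ at $\bar x$. If $(p,q)\in\mathcal M(v,x)$, the stationarity equation gives

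$$
v=\nabla f_1^*(p-A^\top x).
$$

The right side is Lipschitz in $(x,p,q)$ by (C4). Apply Lemma 3.1 with $(y,z)=(x,v)$.

(iii) Combine (ii) with the first assertion of (i). ∎

**Remark 3.4 (Relation with existing estimates).** The facts (C1)–(C4) also underlie the proof in [1]. Under the hypotheses of Proposition 3.2, the four comparisons in [1, Lemmas 3.2 and 3.7, Proposition 3.12] can be read off from its two formulas. The forward comparisons come from the minimizer $t=0$. The reverse ones come from bounding $\|\cdot\|_P$ and $\|\cdot\|_D$ by multiples of the Euclidean norm.

Bounding the proximal residual by nonexpansiveness is a standard step; see [4, Theorem 3.5]. The fact that $\varphi(t)+L\|t\|$ is minimized at $0$ for an $L$-Lipschitz function $\varphi$ is the basic property of the Pasch–Hausdorff envelope [12, Example 9.11].

## 4 Applications

This section is not needed for Theorem 3.3. It records an extension given by the same proof and shows why the converse implications need their hypotheses.

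### 4.1 Hölder error bounds

For $\theta\in(0,1]$, define the properties of Definition 2.1 *of order $\theta$* by raising the residual on each right side to the power $\theta$.

**Corollary 4.1.** *Theorem 3.3 holds for the properties of any fixed order $\theta\in(0,1]$.*

*Proof.* Appendix A proves Lemma 2.2 for order $\theta$, with $\|\omega\|^\theta$ in (2). The proof of Lemma 3.1(i) is unchanged. In part (ii), take $\epsilon\le1$, so that $L\|\omega\|\le L\|\omega\|^\theta$. Proposition 3.2 does not involve the order, so the proof of Theorem 3.3 applies as written. ∎

### 4.2 The role of the hypotheses

**Example 4.2.** In each case below, $n=m=1$, $b=0$, $\mathcal S=\{(0,0)\}$, and (MSR) fails.

(a) Let $A=1$ and $f_1(v)=\frac12v^2+\frac23|v|^{3/2}$, and let $f_2$ be the indicator function of $\{0\}$. Then $r_P(v)=-v$, so (PEB) holds. However, $(0,v)\in\mathcal M(v,-v-\sqrt v)$ for $v>0$, which violates (2). Thus the Lipschitz hypothesis in Theorem 3.3(i) cannot be dropped, even for strongly convex $f_1$.

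(b) Let $A=0$, $f_1(v)=\frac12v^2$, and $f_2(u)=\frac34|u|^{4/3}$. Again $r_P(v)=-v$, while $\mathcal M(v,x)=\{(v,-x^3)\}$. Thus the equivalence in Theorem 3.3(i) can fail without full row rank.

(c) Let $A=1$, $f_1(v)=\frac14v^4$, and $f_2=0$. Then $d$ is the indicator function of $\{0\}$, so (DEB) holds, while $(v^3,0)\in\mathcal M(v,0)$. Thus Theorem 3.3(ii) can fail when $f_1$ is only strictly convex.

## 5 Conclusion

Under the hypotheses of Li and Li, the primal and dual local error bounds are metric subregularity of the KKT mapping with one variable eliminated. Full row rank allows the stationarity equation to be solved for the dual variable, and strong convexity allows it to be solved for the primal variable. Continuity of the resulting formula carries KKT subregularity to the error bound, and Lipschitz continuity carries it back.

## Appendix A Proofs in Section 2

**Proof of Lemma 2.2.** We treat any order $\theta\in(0,1]$; the lemma is the case $\theta=1$. Subregularity implies (2) because $\operatorname{dist}(0,\Phi(u))\le\|\omega\|$ for $\omega\in\Phi(u)$.

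Conversely, suppose that (2) holds whenever $\|u-\bar u\|\le\epsilon$ and $\|\omega\|\le\epsilon$. We may assume $\epsilon\le1\le\kappa$. If $\|u-\bar u\|\le\epsilon<\|\omega\|$, then

$$
\operatorname{dist}\bigl(u,\Phi^{-1}(0)\bigr)\le\epsilon\le\epsilon^\theta\le\kappa\|\omega\|^\theta .
$$

So the inequality holds for every $u\in\mathbb B(\bar u,\epsilon)$ and every $\omega\in\Phi(u)$. Taking the infimum over $\omega$ completes the proof. ∎

## References

[1] Li, J., Li, Q.: Primal-dual error bounds and KKT metric subregularity in convex composite optimization. arXiv:2610.08587 (2026)

[2] Luo, Z.-Q., Tseng, P.: Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. **46**, 157–178 (1993)

[3] Zhou, Z., So, A.M.-C.: A unified approach to error bounds for structured convex optimization problems. Math. Program. **165**, 689–728 (2017)

[4] Drusvyatskiy, D., Lewis, A.S.: Error bounds, quadratic growth, and linear convergence of proximal methods. Math. Oper. Res. **43**, 919–948 (2018). Numbering as in arXiv:1602.06661

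[5] Wang, X., Ye, J.J., Yuan, X., Zeng, S., Zhang, J.: Perturbation techniques for convergence analysis of proximal gradient method and other first-order algorithms via variational analysis. arXiv:1810.10051 (2018)

[6] Ding, L., Lu, H., Yang, J.: On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054 (2026)

[7] Adam, L., Henrion, R., Outrata, J.: On M-stationarity conditions in MPECs and the associated qualification conditions. Math. Program. **168**, 229–259 (2018)

[8] Benko, M., Mehlitz, P.: On implicit variables in optimization theory. J. Nonsmooth Anal. Optim. **2**, 7215 (2021)

[9] Gfrerer, H., Ye, J.J.: New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis. SIAM J. Optim. **27**, 842–865 (2017). Numbering as in arXiv:1611.07891

[10] Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

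[11] Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)

[12] Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
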